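# Input-to-State Stability of Nonlinear Parabolic PDEs from Localized Test Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironchenko, Karafyllis and Krstic proved that a scalar nonlinear parabolic equation is input-to-state stable (ISS) w.r.t. Dirichlet disturbances once it is ISS w.r.t. constants applied on the entire boundary. We localize this test. On a smooth bounded domain, the constant multiples of one nonnegative profile suffice, even if the profile is supported on an arbitrarily small patch of each boundary component. We assume global solvability for the test inputs, the usual hypotheses of the comparison principle, and uniform parabolicity with a global Lipschitz bound in an arbitrarily thin boundary layer. The equation may be fully nonlinear and time-varying.

For globally Lipschitz reaction-diffusion systems with constant diagonal diffusion we prove an analogue without monotonicity, in which the test inputs must be allowed to vary in time. Finally, for semilinear heat equations we determine exactly which boundary profiles are valid tests. Localization fails as soon as the Lipschitz constant is allowed to grow with the state, however slowly.

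## I. Introduction

Input-to-state stability bounds the state of a system by a decaying function of the initial state plus a function of the size of the disturbance. Its infinite-dimensional theory is surveyed in [3]. The definition involves all disturbances, so it is useful to know small families of inputs on which it can be checked. *We ask how small such a family can be for nonlinear parabolic equations with Dirichlet inputs.*

Linear equations have been treated by spectral methods [4] and by admissibility theory [5]; see [6] for semilinear extensions. For nonlinear equations, maximum principles, De Giorgi iteration and generalized Lyapunov functionals give ISS estimates under structural conditions on the coefficients and nonlinearities [7], [8], [9]. These conditions are sufficient ones. Necessary and sufficient conditions come from superposition theorems [10] and converse Lyapunov theorems [11]. They apply to very general systems, but they do not reduce the region in which the inputs have to act.

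The closest work is [1], with its full version [2], which builds on monotone control systems [12]. It concerns the equation
$$x_t=\sum_{i,j}a_{ij}(z)\,\partial_{ij}x+f(z,x,\nabla x),\qquad x|_{\partial G}=u. \tag{1}$$
Its main theorem reduces ISS to the inputs $u\equiv k$, $k\in\mathbb R$, and hence, by subtracting $k$, to a problem with a constant distributed input. The proof places each disturbance between two constants. It therefore needs test inputs that act at every boundary point, and it needs monotonicity.

*We show that, under a Lipschitz condition, the response to inputs on one small patch decides ISS w.r.t. disturbances acting elsewhere.* To our knowledge, no reduction of this kind was known for nonlinear equations. The test cannot be replaced by stability of the undisturbed equation, even for globally Lipschitz $f$ (Proposition V.2).

We proceed in three steps, after a preparatory Section II.

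First, in Section III we prove that *the constant multiples of a single nonnegative profile decide ISS of a scalar equation*. Besides solvability and comparison hypotheses, we need uniform parabolicity and a global Lipschitz bound only on a set that joins the support of the profile to the places where the other disturbances act. For the constant boundary profile this set can be empty, and we recover the theorem of [1].

Next, in Section IV we treat globally Lipschitz reaction-diffusion systems with constant diagonal diffusion on smooth domains. *With no monotonicity, ISS w.r.t. all boundary and distributed inputs is equivalent to ISS w.r.t. time-varying inputs on any one boundary patch.* It is also equivalent to ISS w.r.t. finitely many suitably chosen scalar inputs in any one subdomain. The tools come from controllability theory [13]–[17].

Finally, in Section V we *characterize the valid boundary profiles for semilinear heat equations*. For globally Lipschitz nonlinearities they are the nonzero profiles of one sign. If the Lipschitz constant may grow at any prescribed unbounded rate, they are the profiles of one strict sign. We also show that time-independent test inputs do not suffice for systems.

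**Notation.** The set $G\subset\mathbb R^n$ is bounded and open, and $\|\cdot\|_p$ is the norm of $L^p(G)$, $p\in[1,\infty]$. A smooth domain is a bounded connected open set with $C^\infty$ boundary. We write $x[t]:=x(t,\cdot)$, $s_+:=\max(s,0)$ and
$$CL:=C(\mathbb R_+\times\overline G)\cap C^{1,2}((0,\infty)\times G).$$
The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones [1]. The letter $C$ denotes constants that do not depend on the solution or the input.

## II. Domination of input classes

An input is a pair $(u,d)$. The Dirichlet datum $u$ is bounded and continuous on $\mathbb R_+\times\partial G$, and the distributed input $d$ is bounded and measurable on $(0,\infty)\times G$. We put $\|(u,d)\|:=\max(\sup|u|,\sup|d|)$. Solutions are defined for all $t\ge0$; their regularity is specified in each section.

**Definition II.1.** An equation is *$L^p$-ISS w.r.t. a set $\mathcal T$ of inputs* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution with input $(u,d)\in\mathcal T$ satisfies
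$$\|x[t]\|_p\le\beta(\|x[0]\|_p,t)+\gamma(\|(u,d)\|),\qquad t\ge0 .$$
It is *exp-ISS with rate $a>0$* if one can take $\beta(s,t)=Me^{-at}s$. It has a *linear gain* if, in addition, $\gamma$ can be taken linear.

**Definition II.2.** A set $\mathcal T$ *dominates* a set $\mathcal T'$ if there is a constant $C$ with the following property. For every solution $x$ with input $(u,d)\in\mathcal T'$ and every $r>\|(u,d)\|$, there are solutions $x_\pm$ with inputs in $\mathcal T$ of norm at most $Cr$ such that, pointwise,
$$|x_\pm[0]|\le|x[0]|+Cr,\qquad |x|\le|x_-|+|x_+|+Cr .$$

No order relation between the inputs is required. The computation in [2, Proposition 3.7] nevertheless applies.

**Proposition II.3.** *If $\mathcal T$ dominates $\mathcal T'$, then $L^p$-ISS w.r.t. $\mathcal T$ implies $L^p$-ISS w.r.t. $\mathcal T'$. The same holds for exp-ISS with a given rate, with or without a linear gain.*

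*Proof.* With $C_1:=C\max(1,|G|)$ we have
$$\|x[t]\|_p\le2\beta(\|x[0]\|_p+C_1r,t)+2\gamma(C_1r)+C_1r .$$
Let $r\downarrow\|(u,d)\|$ and use $\beta(s+s',t)\le\beta(2s,t)+\beta(2s',0)$. ∎

## III. Input-to-state stability of scalar parabolic equations

Consider
$$x_t=F(t,z,x,\nabla x,\nabla^2x)+d\ \text{ in }(0,\infty)\times G,\qquad x|_{\partial G}=u, \tag{2}$$
and abbreviate the nonlinear term by $F[x]$. Fix a linear space $X\subset C(\overline G)$ containing the constants. In this section a solution is a function $x\in CL$ that satisfies (2) and has $x[0]\in X$.

Let $S\subset\overline G$ be compact, possibly empty. Let $\mathcal U_S$ be the set of all inputs $(u,d)$ with $d=0$ outside $S$. Fix nonnegative functions $b,c\in C(\overline G)$ with $c=0$ outside $S$, and put
$$\mathcal T_{b,c}:=\{(kb|_{\partial G},\,kc):k\in\mathbb R\},\qquad Z:=\{z\in\partial G:b(z)=0\}.$$
Thus $\mathcal T_{b,c}\subset\mathcal U_S$ is a one-parameter family of time-independent inputs. We make three assumptions.

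**(H1)** For all $x_0\in X$, $k\in\mathbb R$ and $\delta>0$ there is a continuous $\theta:\overline G\to[0,1]$, equal to $1$ on $\partial G$ and to $0$ at distance at least $\delta$ from $\partial G$, such that $(1-\theta)x_0+\theta kb$ is the initial state of a solution with input $(kb,kc)$.

**(H2)** $F(t,z,w,\xi,M)$ is nondecreasing in the symmetric matrix $M$. For each $R>0$ there is $k_R\ge0$ such that
$$F(t,z,w_1,\xi,M)-F(t,z,w_2,\xi,M)\le k_R(w_1-w_2)$$
for all $z,\xi,M$, whenever $t\le R$ and $-R\le w_2\le w_1\le R$.

**(H3)** There are an open set $N\subset\mathbb R^n$ containing $Z\cup S$ and constants $\kappa\in(0,1]$, $\ell\ge0$ with the following properties.

- (a) For $z\in N\cap G$ and all values of the other arguments,
$$F(t,z,w+w',\xi+\xi',M+M')-F(t,z,w,\xi,M)\ge\mathcal M(M')-\ell|\xi'|-\ell|w'|,$$
where $\mathcal M(M'):=\min\{\operatorname{tr}(AM'):\kappa I\le A\le\kappa^{-1}I\}$ is Pucci's operator.
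- (b) $N\cap\partial G$ has Lebesgue measure zero and lies in the closure of $\mathbb R^n\setminus\overline G$.
- (c) Each connected component of $N\cap G$ contains a point where $c>0$, or has a point of $(N\cap\partial G)\setminus Z$ in its closure.

For $X=C(\overline G)$, (H1) holds if each test input generates a global classical solution from every compatible initial state. For a uniformly parabolic equation (1) with bounded $a_{ij}$, (H3a) holds if $f$ is globally Lipschitz in $(x,\nabla x)$, uniformly for $z\in N\cap G$.

We start with the classical comparison principle; compare [2, Proposition 4.1].

**Proposition III.1.** *Assume (H2). Let $x,y\in CL$ satisfy $x_t-F[x]\le y_t-F[y]$, and let $x\le y$ at $t=0$ and on $\mathbb R_+\times\partial G$. Then $x\le y$.*

*Proof.* Fix $T>0$, and let $R\ge T$ bound $|x|$ and $|y|$ on $[0,T]\times\overline G$. Suppose that $e^{-(k_R+1)t}(x-y)$ has a positive maximum on this set. At a maximum point we have $t>0$, $z\in G$, $\nabla x=\nabla y$ and $\nabla^2x\le\nabla^2y$. Hence
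$$(k_R+1)(x-y)\le(x-y)_t\le F[x]-F[y]\le k_R(x-y),$$
a contradiction. ∎

The main step is to construct a fixed function that converts arbitrary disturbances into multiples of $(b,c)$. Put
$$\mathcal PV:=\mathcal M(\nabla^2V)-\ell|\nabla V|-\ell|V| .$$
This operator is positively homogeneous and superadditive. The proof below uses two known devices. One is Hopf's propagation of positivity along balls. The other is the treatment of sets of small measure by Alexandrov's estimate, as in [18], here through a Monge–Ampère barrier in the manner of Krylov.

**Proposition III.2.** *Assume (H3b) and (H3c). There are $V\in C_c^2(N)$ and $K\ge0$ such that*
$$\mathcal PV+Kc\ge\mathbf 1_S\ \text{ in }G,\qquad V\le Kb-1\ \text{ on }\partial G. \tag{3}$$

*Proof.* Call $(W,K)\in C_c^2(N)\times\mathbb R_+$ *good* if $\mathcal PW+Kc\ge0$ on $\overline G$ and $W\le Kb$ on $\partial G$. Good pairs form a convex cone. Let $\Lambda$ be the set of points of $\overline G$ at which $\mathcal PW+Kc>0$ for some good pair. It is relatively open in $\overline G$. Adding finitely many good pairs and scaling, we obtain:

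$(*)$ For every compact $Q\subset\Lambda$ and every $R>0$, some good pair satisfies $\mathcal PW+Kc\ge R$ on $Q$.

*Step 1: $\Lambda\supset(N\cap\overline G)\setminus Z$.* For $j\ge3$ let $H(z):=s_+^j$, where $s=\rho^2-|z-z_0|^2$. Then $\mathcal PH=0$ outside $B(z_0,\rho)$, and inside this ball
$$\mathcal PH\ge s^{j-2}\big(4\kappa j(j-1)|z-z_0|^2-2jn\kappa^{-1}\rho^2-2j\ell\rho^3-\ell\rho^4\big).$$
Given $\rho_0\in(0,\rho)$, we can therefore choose $j$ so that $\mathcal PH>0$ for $\rho_0\le|z-z_0|<\rho$.

Let $z_1\in(N\cap\partial G)\setminus Z$, and choose $\rho$ with $\overline B(z_1,2\rho)\subset N\setminus Z$. By (H3b) there is $z_0\notin\overline G$ with $|z_0-z_1|<\rho$. Take $\rho_0=\operatorname{dist}(z_0,\overline G)$. Since $b$ has a positive minimum on $\overline B(z_0,\rho)\cap\partial G$, the pair $(H,K)$ is good for large $K$. Thus $z_1\in\Lambda$. The good pair $(0,1)$ shows that $\{c>0\}\subset\Lambda$. By (H3c) and relative openness, $\Lambda$ meets each component of $N\cap G$.

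Now let $z_0\in\Lambda$ and $\overline B(z_0,\rho)\subset N\cap G$. Choose $\rho_0<\rho$ with $Q:=\overline B(z_0,\rho_0)\subset\Lambda$. Add to $(H,0)$ a pair given by $(*)$ with $R>\sup|\mathcal PH|$. The sum is good, and it shows that $B(z_0,\rho)\subset\Lambda$. Hence $\Lambda\cap N\cap G$ is both open and closed in $N\cap G$, and the claim follows.

*Step 2: a barrier near $Z$.* Take an open ball $B\supset\overline G$. The compact set $Z$ has measure zero. So there are positive $\zeta\in C^\infty(\overline B)$ with $\kappa\zeta^{1/n}\ge3\ell+2$ on $Z$ and with arbitrarily small integral. By [19], the problem
$$\det\nabla^2y=\zeta\ \text{ in }B,\qquad y|_{\partial B}=0$$
has a convex solution $y\in C^\infty(\overline B)$.

Alexandrov's estimate [20, Lemma 9.2] gives $\sup|y|\le C(\int_B\zeta)^{1/n}$. Convexity gives $|\nabla y|\le\sup|y|/\operatorname{dist}(\overline G,\partial B)$ on $\overline G$. We fix $\zeta$ so that $|y|+|\nabla y|\le1$ on $\overline G$. By the inequality of arithmetic and geometric means,
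$$\mathcal M(\nabla^2y)=\kappa\Delta y\ge3\ell+2\quad\text{on }Z.$$

Choose $\chi\in C_c^\infty(N\cap B)$ with $0\le\chi\le1$ and $\chi=1$ near $Z$, and put $V_0:=\chi\,(y-2)$. Then $V_0\le0$ on $\overline G$ and $\mathcal PV_0\ge2$ on $Z$. Hence there is an open set $O\supset Z$ such that $\mathcal PV_0\ge1$ and $V_0\le-1$ on $O\cap\overline G$.

*Step 3: conclusion.* By Step 1, the compact set $Q:=((\operatorname{supp}\chi\cap\overline G)\cup S)\setminus O$ lies in $\Lambda$. Let $(W,K_0)$ be given by $(*)$ with $R=1+\sup|\mathcal PV_0|$. Choose $K_1\ge0$ with $K_1b\ge1$ on $\partial G\setminus O$. Put $V:=V_0+W$ and $K:=K_0+K_1$.

Superadditivity gives $\mathcal PV+Kc\ge1$ on $(O\cap\overline G)\cup Q\supset S$, and $\mathcal PV+Kc\ge0$ on the rest of $G$. On $\partial G\cap O$ we have $V\le K_0b-1$. On $\partial G\setminus O$ we have $V\le K_0b\le Kb-1$. ∎

We can now prove the main result.

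**Theorem III.3.** *Assume (H1)–(H3) and let $p\in[1,\infty]$. The following are equivalent:*

- *(i) Equation (2) is $L^p$-ISS w.r.t. $\mathcal U_S$.*
- *(ii) Equation (2) is $L^p$-ISS w.r.t. $\mathcal T_{b,c}$.*

*The same equivalence holds for exp-ISS with a given rate, with or without a linear gain.*

*Proof.* By Proposition II.3 it suffices to show that $\mathcal T_{b,c}$ dominates $\mathcal U_S$. Let $x$ be a solution with input $(u,d)\in\mathcal U_S$, let $r>\|(u,d)\|$, and take $V,K$ as in (3). We have
$$F[x+rV]\ge F[x]+r\mathcal PV,\qquad F[x]\ge F[x-rV]+r\mathcal PV .$$
In $N\cap G$ this is (H3a), and near every other point of $G$ the function $V$ vanishes. Since $|d|\le r\mathbf 1_S$ and $|u|<r$, (3) yields
$$\begin{aligned}(x+rV)_t-F[x+rV]&\le rKc, & x+rV&<rKb\ \text{ on }\partial G,\\ (x-rV)_t-F[x-rV]&\ge-rKc, & x-rV&>-rKb\ \text{ on }\partial G.\end{aligned}$$

By continuity, there is $\delta>0$ such that $|x[0]|+rV\le rKb$ within distance $\delta$ of $\partial G$. Apply (H1) with this $\delta$, with $x_0=x[0]\pm r\sup|V|$ and with $k=\pm rK$. We obtain solutions $x_\pm$ with inputs $\pm rK(b,c)$ such that
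$$x_+[0]\ge x[0]+rV,\qquad x_-[0]\le x[0]-rV,\qquad|x_\pm[0]|\le|x[0]|+Cr .$$
Proposition III.1 now gives $x_-+rV\le x\le x_+-rV$, which proves the domination. ∎

**Remark III.4.** Three choices of $N$ are of particular interest.

1. For $b=1$, $c=0$ and $S=N=\emptyset$, (H3) is void, and (H1), (H2) follow from the hypotheses of [1]. We recover [1, Theorems IV.4 and IV.5], whose third statement is the constant-input problem written for $y=x-k$.
2. Let $G$ be smooth, $S=\emptyset$, and $N$ an arbitrarily thin tubular neighborhood of $\partial G$. Then (H3b) and (H3c) hold for every $b\ge0$ that does not vanish identically on any component of $\partial G$. Outside this layer, no Lipschitz bound beyond (H2) is imposed.
3. Let $G$ be a connected Lipschitz domain and let (H3a) hold with $N=\mathbb R^n$. Then we may take $S=\overline G$. One nonzero nonnegative profile, on any boundary patch or in any interior ball, then decides ISS w.r.t. all boundary and distributed inputs together.

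## IV. ISS of reaction-diffusion systems without monotonicity

From now on $G$ is a smooth domain. Consider
$$x_t=D\Delta x+f(z,x)+d,\qquad x|_{\partial G}=u, \tag{4}$$
where $x,u,d$ take values in $\mathbb R^m$ and $D$ is a constant positive diagonal matrix. The function $f$ is continuous on $\overline G\times\mathbb R^m$, with $f(z,0)=0$. Solutions are continuous on $\mathbb R_+\times\overline G$ and satisfy the equation in the sense of distributions. The Dirichlet semigroup is denoted by $e^{tD\Delta}$.

The *lifting* of $u$ is the solution $v$ of $v_t=D\Delta v$, $v|_{\partial G}=u$, whose initial state is the harmonic extension of $u[0]$. By the maximum principle in each component, $|v|\le\sqrt m\sup|u|$.

We first record a smoothing estimate. Logarithmic growth is included for use in Section V.

**Proposition IV.1.** *Let $|f(z,w)|\le C|w|\log(e+|w|)$. There is $\eta\in\mathcal K_\infty$ such that, for every solution, every $p$ and every $r\ge\|(u,d)\|$,*
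$$\sup_{t\le1}\|x[t]\|_p\le\eta(\|x[0]\|_p+r),\qquad\|x[1]\|_\infty\le\eta(\|x[0]\|_1+r). \tag{5}$$
*Hence $L^p$-ISS w.r.t. a shift-invariant set of inputs does not depend on $p$.*

*Proof.* Let $T_t$ be the heat semigroup on $\mathbb R^n$ whose diffusivity is the largest entry of $D$. Then $|e^{tD\Delta}g|\le CT_t|g|$, with $g$ extended by zero. Put $\lambda(t):=\log(e+\|x[t]\|_\infty)$ and $I(t):=\int_0^t\lambda$. Duhamel's formula for $x-v$ gives, for $t\le1$,
$$|x[t]|\le C(T_t|x[0]|+r)+C\int_0^t\lambda(s)\,T_{t-s}|x[s]|\,ds .$$
Iterating this inequality, we get
$$|x[t]|\le Ce^{CI(t)}(T_t|x[0]|+r).$$
With $s_0:=\|x[0]\|_1+r$, it follows that $I'\le CI+\log(e+Cs_0t^{-n/2})$. Gronwall's inequality gives $I(1)\le C\log(e+s_0)$, and (5) follows.

Assume now $L^p$-ISS and let $p'\in[1,\infty]$. For $t\ge2$, (5) and shift invariance give
$$\|x[t]\|_{p'}\le C\eta\big(C\|x[t-1]\|_p+r\big),$$
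$$\|x[t-1]\|_p\le\beta\big(C\eta(C\|x[0]\|_{p'}+r),\,t-2\big)+\gamma(r).$$
For $t\le2$ use the first bound in (5) twice. Together these estimates give $L^{p'}$-ISS. ∎

The bound for $p=\infty$ is valid on any interval of existence. So if $f$ is also locally Lipschitz in $w$, then (4) is *forward complete*: every input and every compatible continuous initial state generate a global solution.

Without a comparison principle, we replace Proposition III.2 by a control argument. Let $\Omega$ be a smooth domain. Let $\mathcal Y$ be the Banach space of measurable $g:\mathbb R\times\Omega\to\mathbb R^m$ with
$$\|g\|_{\mathcal Y}:=\sup_{t\in\mathbb R}\|g\|_{L^2((t,t+1)\times\Omega)}<\infty .$$
Using the Dirichlet semigroup of $\Omega$, define
$$(\mathcal Gg)[t]:=\int_{-\infty}^te^{(t-s)D\Delta}g[s]\,ds .$$

We need the Carleman inequality of Fursikov and Imanuvilov [13], in the following form [14, Lemma 1.3]. For a nonempty open $\omega_0\subset\Omega$ there are a positive $\alpha\in C(\overline\Omega)$ and $C_0>0$, depending only on $\Omega$ and $\omega_0$, such that
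$$\iint\tau^3e^{-2\tau\alpha}\phi^2\le C_0\iint e^{-2\tau\alpha}\big(|\phi_t+\Delta\phi|^2+\mathbf 1_{\omega_0}\tau^3\phi^2\big). \tag{6}$$
Here $T>0$, $s\ge C_0(T+T^2)$, $\tau(t):=s/(t(T-t))$, the integrals are over $(0,T)\times\Omega$, and $\phi\in C^2([0,T]\times\overline\Omega)$ vanishes on $\partial\Omega$.

The use of a large Carleman parameter to obtain a contraction follows [15]. Passing from localized controls to finitely many actuators is an idea from stabilization to trajectories [16], [17].

**Proposition IV.2.** *Let $\omega\subset\Omega$ be nonempty and open, and let $\ell>0$. There are a positive $\varrho\in C(\overline\Omega)$, a finite-dimensional space $E\subset C_c^\infty(\omega;\mathbb R^m)$ and a bounded linear operator $\mathcal H:\mathcal Y\to C_b(\mathbb R;E)$ such that*
$$\|\varrho\,\mathcal G(g+\mathcal Hg)\|_{\mathcal Y}\le\frac1{2\ell}\|\varrho g\|_{\mathcal Y},\qquad g\in\mathcal Y. \tag{7}$$

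*Proof. Step 1: an estimate on the whole time axis.* Fix a ball $\omega_0$ with $\overline{\omega_0}\subset\omega$. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R\times\Omega)$, and $\phi\in C_c^2(\mathbb R\times\overline\Omega)$ vanishes on $\partial\Omega$.

Apply (6) to $\phi(\cdot-T/2,\cdot)$ with $s=\tau_0T^2/4$, where $\tau_0>4C_0$, and let $T\to\infty$. On the shifted support, $\tau\to\tau_0$ uniformly. With $\varrho:=e^{\tau_0\alpha}$ we obtain
$$\|\phi/\varrho\|^2\le C_0\tau_0^{-3}\|(\phi_t+\Delta\phi)/\varrho\|^2+C_0\|\mathbf 1_{\omega_0}\phi/\varrho\|^2 .$$
Rescaling time in each component gives the same estimate for vector functions and $\partial_t+D\Delta$, with the first constant multiplied by $\|D^{-1}\|^2$.

Apply that estimate to $\phi/\cosh t$, and put $\sigma:=\varrho\cosh t$. Since $|\tanh t|\le1$, the extra term is absorbed when $\tau_0$ is large. Thus, for any $\varepsilon>0$, we can choose $\tau_0$ so that
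$$\|\phi/\sigma\|^2\le\varepsilon^2\|(\phi_t+D\Delta\phi)/\sigma\|^2+2C_0\|\mathbf 1_{\omega_0}\phi/\sigma\|^2. \tag{8}$$

*Step 2: duality.* Let $\sigma g\in L^2$. By (8), the functional
$$\big(\varepsilon(\phi_t+D\Delta\phi)/\sigma,\ \sqrt{2C_0}\,\mathbf 1_{\omega_0}\phi/\sigma\big)\longmapsto\langle g,\phi\rangle$$
is well defined on a subspace of $L^2\times L^2$ and has norm at most $\|\sigma g\|$. Its Riesz representative in the closure of this subspace yields functions $w$ and $h=\mathbf 1_{\omega_0}h$, linear in $g$, such that
$$-\langle w,\phi_t+D\Delta\phi\rangle=\langle g+h,\phi\rangle,\qquad\|\sigma w\|\le\varepsilon\|\sigma g\|,\qquad\|\sigma h\|\le\sqrt{2C_0}\|\sigma g\| .$$
Test with products of functions of $t$ and Dirichlet eigenfunctions. Each Fourier coefficient of $w$ then solves a stable scalar ODE, which has only one solution in $L^2(\mathbb R)$. Hence $w=\mathcal G(g+h)$.

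For $g\in\mathcal Y$ and $j\in\mathbb Z$, apply this construction to $\mathbf 1_{(j,j+1)}g$, with the time origin moved to $j$. Call the results $w_j$ and $h_j$. On $(t,t+1)\times\Omega$, the $L^2$-norms of $\varrho w_j/\varepsilon$ and $\varrho h_j/\sqrt{2C_0}$ are at most an absolute constant times $e^{-|t-j|}\|\varrho g\|_{\mathcal Y}$.

Therefore $\mathcal H_0g:=\sum_jh_j$ defines a bounded operator on $\mathcal Y$. Since the semigroup decays exponentially, $\mathcal G(g+\mathcal H_0g)=\sum_jw_j$. We fix $\varepsilon$, and with it $\varrho$, so that (7) holds for $\mathcal H_0$ with the constant $1/(4\ell)$.

*Step 3: finitely many actuators.* Take $\chi\in C_c^\infty(\omega)$ with $\chi=1$ on $\omega_0$, so that $\chi\mathcal H_0=\mathcal H_0$. Let $\Pi_j$ project each component onto the first $j$ Dirichlet eigenfunctions, and let $(J_jh)[t]:=j\int_{t-1/j}^th[s]\,ds$.

The operators $\mathcal G\chi$ and $\mathcal G\chi\Pi_jJ_j$ are convolutions in time, with kernels $k(t):=\mathbf 1_{t>0}e^{tD\Delta}\chi$ and $(J_jk)(t)\Pi_j$. For $t>0$, the operator $k(t)$ is compact on $L^2$, is norm-continuous in $t$, and decays exponentially. By dominated convergence,
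$$\int_{\mathbb R}\|k(t)-(J_jk)(t)\Pi_j\|_{L^2\to L^2}\,dt\to0 .$$
Hence $\mathcal G\chi\Pi_jJ_j\to\mathcal G\chi$ in the operator norm of $\mathcal Y$. For large $j$, the operator $\mathcal H:=\chi\Pi_jJ_j\mathcal H_0$ and the space $E:=\chi\operatorname{Ran}\Pi_j$ have the required properties. ∎

**Theorem IV.3.** *Let $|f(z,w)-f(z,w')|\le\ell|w-w'|$ for all arguments, where $\ell>0$. Let $\Gamma\subset\partial G$ and $\omega\subset G$ be nonempty and relatively open. There is a finite-dimensional space $E\subset C_c^\infty(\omega;\mathbb R^m)$, depending only on $G,\omega,D,\ell$, such that the following are equivalent:*

- *(i) System (4) is $L^p$-ISS w.r.t. all inputs $(u,d)$.*
- *(ii) System (4) is $L^p$-ISS w.r.t. the inputs $(u,0)$ with $u=0$ outside $\Gamma$.*
- *(iii) System (4) is $L^p$-ISS w.r.t. the inputs $(0,d)$ with $d\in C_b(\mathbb R_+;E)$.*
- *(iv) The system $y_t=D\Delta y+f(z,y+v)$, $y|_{\partial G}=0$, is $L^p$-ISS w.r.t. bounded continuous $v$, measured in the supremum norm.*

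*These properties do not depend on $p\in[1,\infty]$. For each fixed $p$, the equivalences also hold for exp-ISS with a given rate, with or without a linear gain.*

*Proof.* Clearly (i) implies (iii). A solution of the system in (iv) solves (4) with $u=0$ and $d=f(z,y+v)-f(z,y)$, and $|d|\le\ell|v|$. So (i) implies (iv). Subtracting the lifting of $u$ shows that (iv) implies (ii). Independence of $p$ follows from Proposition IV.1. It remains to prove that the input classes in (ii) and (iii) each dominate the set of all inputs.

For (iii), apply Proposition IV.2 with $\Omega=G$; this defines $E$. For (ii), push a small part of $\Gamma$ outwards to obtain a smooth domain $\Omega\supset G$ with $\partial G\setminus\Gamma\subset\partial\Omega$ and $\Omega\setminus\overline G\ne\emptyset$. Then apply Proposition IV.2 with the control region $\Omega\setminus\overline G$.

Let $x$ be a solution with input $(u,d)$, let $r>\|(u,d)\|$, and let $v$ be the lifting of $u$. For $w\in\mathcal Y$ define
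$$\Phi(w):=f(z,x-v+w)-f(z,x)-d\quad\text{on }(0,\infty)\times G,$$
and $\Phi(w):=0$ elsewhere in $\mathbb R\times\Omega$. Pointwise,
$$|\Phi(w)-\Phi(w')|\le\ell|w-w'|,\qquad|\Phi(0)|\le Cr .$$
By (7), the map $w\mapsto\mathcal G(\Phi(w)+\mathcal H\Phi(w))$ is a contraction for the norm $\|\varrho\,\cdot\|_{\mathcal Y}$. Its fixed point $w$ and the function $h:=\mathcal H\Phi(w)$ satisfy $\|w\|_{\mathcal Y}+\sup|h|\le Cr$.

The operator $\mathcal G$ is bounded from $\mathcal Y$ to $L^\infty(\mathbb R;L^2)$. By the heat kernel estimates, it is also bounded from $L^\infty(\mathbb R;L^{p_1})$ to $L^\infty(\mathbb R;L^{p_2})$ when $0\le1/p_1-1/p_2<2/n$. Since $|\Phi(w)+h|\le\ell|w|+Cr$, finitely many iterations give $\sup|w|\le Cr$. As the image of a bounded function under $\mathcal G$, the function $w$ is continuous on $\mathbb R\times\overline\Omega$ and vanishes on $\partial\Omega$.

On $\mathbb R_+\times\overline G$, the function $\tilde x:=x-v+w$ satisfies
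$$\tilde x_t=D\Delta\tilde x+f(z,\tilde x)+h,\qquad\tilde x|_{\partial G}=w|_{\partial G},\qquad|\tilde x-x|\le Cr .$$
In case (iii) its input is $(0,h)$. In case (ii), $h=0$ in $G$ and $w=0$ on $\partial G\setminus\Gamma$. In both cases the input belongs to the required class and has norm at most $Cr$. Thus Definition II.2 holds with $x_\pm=\tilde x$. ∎

## V. Sharpness of the ISS criteria

Consider the scalar equation
$$x_t=\Delta x+f(z,x)+d,\qquad x|_{\partial G}=u, \tag{9}$$
with solutions as in Section IV. For a nondecreasing $L:\mathbb R_+\to[1,\infty)$, let $\mathcal F_L$ be the set of all $f\in C^\infty(\overline G\times\mathbb R)$ such that $f(z,0)=0$ and
$$|\partial_wf(z,w)|\le C_fL(|w|)$$
for some constant $C_f$. For such $f$, solutions with $d=0$ are classical. The usual comparison principle holds for continuous distributional sub- and supersolutions.

The first example shows that an instability can be invisible to inputs that vanish, at a prescribed rate, at a single boundary point.

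**Proposition V.1.** *Let $L$ be unbounded, and let $b\in C(\partial G;[0,1])$ have a zero. There is $f\in\mathcal F_L$ such that (9) is forward complete and, for every $p$:*

- *(i) there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with $\|x[t]\|_p\le\beta(\|x[0]\|_p,t)+\gamma(r)$ whenever $|u|\le rb$ and $|d|\le r$;*
- *(ii) equation (9) is not $L^p$-ISS w.r.t. the single input $(u,d)=(1,0)$.*

*Proof. Construction.* Decreasing $L$, we may assume $L(s)\le\log(e+s)$. Let $H$ solve $-\Delta H=2$, $H|_{\partial G}=b$. Since $H$ is continuous on $\overline G$ and vanishes at a boundary point, there are disjoint closed balls $B_j\subset G$, $j\ge1$, with $H\le1/j$ on $B_j$.

Choose smooth nonzero $\mu_j\ge0$ supported in $B_j$, and let $-\Delta\varphi_j=\mu_j$, $\varphi_j|_{\partial G}=0$. Then $\varphi_j>0$ in $G$. The number $\ell_j:=\max_{B_j}\mu_j/\varphi_j$ does not change when $\mu_j$ is multiplied by a positive constant. We may therefore scale $\mu_1,\mu_2,\dots$ successively so that
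$$\|\varphi_j\|_1\ge j,\qquad\varphi_j\ge j\ \text{ and }\ L(\varphi_j)\ge\ell_{j+1}\ \text{ on }B_{j+1},\qquad\varphi_{j+1}\ge2\varphi_j\ \text{ on }B_j .$$

Put $\psi_j:=\varphi_1+\dots+\varphi_j$ and $\psi_0:=0$. Take a smooth nondecreasing function $\vartheta$ with
$$0\le\vartheta(s)\le\min(s_+,1),\qquad\vartheta(1/2)=1/2,\qquad\vartheta=1\ \text{ on }[2,\infty).$$
Define
$$f(z,w):=\sum_{j\ge1}\mu_j(z)\,\vartheta\Big(\frac{w-1-\psi_{j-1}(z)}{\varphi_j(z)}\Big),\qquad w\ge0,$$
and extend $f$ as an odd function of $w$.

The $j$-th term vanishes unless $z\in B_j$ and $w>1+\psi_{j-1}(z)\ge j$. So the sum is locally finite and $f$ is smooth. The $w$-derivative of the $j$-th term lies in $[0,\ell_j\sup\vartheta']$, and for $j\ge2$ we have $\ell_j\le L(w)$ on its support. Thus $f\in\mathcal F_L$. Proposition IV.1 applies, and (9) is forward complete.

*Proof of (ii).* Insert $\underline x_j:=1+\psi_{j-1}+\varphi_j/2$ into $f$. The argument of $\vartheta$ in the $i$-th term is at least $2$ on $B_i$ for $i<j$, and it equals $1/2$ for $i=j$. Hence
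$$f(z,\underline x_j)\ge\sum_{i<j}\mu_i+\mu_j/2=-\Delta\underline x_j .$$
The solution with input $(1,0)$ and initial state $\underline x_j$ therefore stays above $\underline x_j$. Its $L^1$-norm is at least $j/2$ for all time. Since $j$ is arbitrary, no ISS estimate can hold.

*Proof of (i).* For $R\ge0$ put
$$\theta_j(R):=\min((R-j+1)_+,1),\qquad\Psi_R:=RH+\sum_j\theta_j(R)\varphi_j .$$
We claim that $f(z,\Psi_R)\le\theta_j(R)\mu_j$ on $B_j$. This is clear for $R\ge j$. For $R<j$ we have $RH\le1$ on $B_j$, so $\Psi_R\le1+\psi_{j-1}+\theta_j(R)\varphi_j$ there, and the claim follows from $\vartheta(s)\le s_+$. Consequently
$$\Delta\Psi_R+f(z,\Psi_R)\le-2R,\qquad\Psi_R|_{\partial G}=Rb. \tag{10}$$

Choose a smooth positive nondecreasing function $A$ with $\|\partial_R\Psi_R\|_\infty\le A(R)$ for almost every $R$. The flow $\beta_0(R_0,t)$ of $\dot R=-R/A(R)$ is of class $\mathcal{KL}$. Put $R(t):=\max(\beta_0(R_0,t),r)$ and $\bar x[t]:=\Psi_{R(t)}$. This function is Lipschitz in time, with $\bar x_t\ge-R(t)$. By (10),
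$$\bar x_t-\Delta\bar x-f(z,\bar x)\ge R(t)\ge r,\qquad\bar x|_{\partial G}\ge rb .$$
Since $f$ is odd, comparison gives
$$|x[2]|\le R_0H\quad\Longrightarrow\quad|x[2+t]|\le\Psi_{\max(\beta_0(R_0,t),\,r)},\quad t\ge0. \tag{11}$$

By (5), there is $\eta_1\in\mathcal K_\infty$ such that $s:=\eta_1(\|x[0]\|_1+r)$ bounds $r$, $|x|$ and $|f(z,x)+d|$ for $t\in[1,2]$. On this interval the functions $\pm x-sH$ are subsolutions of the heat equation. They are nonpositive on $\partial G$ and at most $s$ at $t=1$. Hence $|x[2]|\le s(H+e^{\Delta}1)$. Since $e^{t\Delta}1$ decreases in $t$,
$$e^{\Delta}1\le\int_0^\infty e^{t\Delta}1\,dt\le H/2 .$$
So (11) applies with $R_0=2s$. The map $R\mapsto\|\Psi_R\|_\infty$ is of class $\mathcal K_\infty$, which gives the required estimate for $t\ge2$. For $t\le2$ use (5). ∎

The second example uses resonance with a bounded nonlinearity, in the spirit of Landesman and Lazer [21].

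**Proposition V.2.** *The following statements hold, with nonlinearities that do not depend on $p\in[1,\infty]$.*

- *(i) Let $b\in C(\partial G)$ vanish identically or take both signs. For some smooth globally Lipschitz $f$, equation (9) is $L^p$-ISS w.r.t. $\{(kb,0):k\in\mathbb R\}$, but not w.r.t. constant boundary inputs.*
- *(ii) Some smooth globally Lipschitz system (4) with $m=2$ and $D=I$ is $L^p$-ISS w.r.t. all time-independent inputs, but not w.r.t. all boundary inputs.*

*Proof.* By Proposition IV.1 we may take $p=2$. Let $0\le\mu\in C_c^\infty(G)$ be nonzero, let $-\Delta\varphi=\mu$ with $\varphi|_{\partial G}=0$, and put $q:=\mu/\varphi\in C_c^\infty(G)$. Since $\varphi>0$ in $G$, zero is the largest Dirichlet eigenvalue of $\Delta+q$, and it is simple. Let $\lambda>0$ be the spectral gap. Consider
$$x_t=\Delta x+(q+i\nu)x-g(x)+d,\qquad g(w):=\frac{w}{\sqrt{1+|w|^2}} .$$
For (i) take $\nu=0$ and real $x$. For (ii) take $\nu=1$ and $x\in\mathbb C=\mathbb R^2$.

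*Instability.* Let $\nu=0$, $d=0$, $u=k$ and $x[0]=k$. Then
$$\frac{d}{dt}\int_G(x-k)\varphi=k\int_G\mu-\int_Gg(x)\varphi\ge k\int_G\mu-\int_G\varphi .$$
For large $k$ this solution is unbounded in $L^1$. The function $e^{it}x$ is then an unbounded solution for $\nu=1$, with the bounded input $u=ke^{it}$.

*Stability for the test inputs.* We first find, for each test input, a continuous $h$ with
$$(\Delta+q+i\nu)h=-d,\qquad h|_{\partial G}=u,\qquad\|h\|_2\le C\|(u,d)\| .$$
Let $h_u$ be the harmonic extension of $u$. We must solve
$$(\Delta+q+i\nu)(h-h_u)=-d-(q+i\nu)h_u$$
with zero boundary values. For $\nu=1$ the operator is invertible, because $\Delta+q$ is self-adjoint. In case (i), $h_b$ is zero or takes both signs in $G$, so we can choose $\mu$ with $\int h_b\mu=0$. Then $qh_b\perp\varphi$. The Fredholm alternative gives $h$ for $u=b$, and scaling gives it for $u=kb$.

The function $y:=x-h$ vanishes on $\partial G$ and satisfies $y_t=(\Delta+q+i\nu)y-g(y+h)$. We have $g=\nabla\pi$ for the convex 1-Lipschitz function $\pi(w):=\sqrt{1+|w|^2}-1$. Therefore
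$$g(y+h)\cdot y\ge\pi(y+h)-\pi(h)\ge\pi(y)-2|h| .$$
With $y^\perp$ denoting the part of $y$ orthogonal to $\varphi$, we obtain
$$\frac12\frac d{dt}\|y\|_2^2\le-\lambda\|y^\perp\|_2^2-\int_G\pi(y)+2\|h\|_1 .$$
Now $\|y\|_2\le\|y^\perp\|_2+C\|y\|_1$, and Jensen's inequality gives $\int_G\pi(y)\ge|G|\,\pi(\|y\|_1/|G|)$. So the right-hand side is at most $-\alpha_0(\|y\|_2)+C\|(u,d)\|$ for some $\alpha_0\in\mathcal K_\infty$. The standard ISS Lyapunov argument [3] gives an ISS estimate for $y$, and hence for $x=y+h$. ∎

Fix $p$. Call $b\in C(\partial G)$ *decisive for $\mathcal F_L$* if, for every forward complete equation (9) with $f\in\mathcal F_L$, $L^p$-ISS w.r.t. $\{(kb,0):k\in\mathbb R\}$ implies $L^p$-ISS w.r.t. all inputs $(u,0)$.

**Theorem V.3.** *Let $G$ be a smooth domain and $p\in[1,\infty]$.*

- *(i) If $L$ is bounded, then $b$ is decisive for $\mathcal F_L$ if and only if $b\not\equiv0$ and $b$ does not take both signs.*
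- *(ii) If $L$ is unbounded, then $b$ is decisive for $\mathcal F_L$ if and only if $b>0$ on all of $\partial G$ or $b<0$ on all of $\partial G$.*

*Proof.* For sufficiency, replace $b$ by $-b$ if necessary and extend it to a nonnegative continuous function on $\overline G$. Apply Theorem III.3 with $X=C(\overline G)$, $c=0$ and $S=\emptyset$. Take $N=\mathbb R^n$ in case (i) and $N=\emptyset$ in case (ii).

For necessity, Proposition V.2(i) excludes the zero profile and all sign-changing profiles, for every $L$. If $L$ is unbounded and $b\not\equiv0$ has a zero, apply Proposition V.1 to $|b|/\max|b|$. ∎

**Remark V.4.** If $\overline\Gamma\ne\partial G$, we can apply Proposition V.1 with a profile equal to $1$ on $\Gamma$. The resulting equation satisfies statements (ii) and (iii) of Theorem IV.3, but not statement (i). So the constant $\ell$ in that theorem cannot be replaced by any unbounded growth bound $L$. Proposition V.2(ii) shows that its test inputs cannot be restricted to time-independent ones.

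## VI. Conclusions

We extended the constant-input criterion of [1] in two directions. For scalar equations satisfying (H1)–(H3), one nonnegative profile with small support can replace the constants on the whole boundary, with no loss in the exponential decay rate. For globally Lipschitz reaction-diffusion systems, ISS w.r.t. boundary inputs and ISS w.r.t. distributed inputs are equivalent without monotonicity, and both can be tested locally. For semilinear heat equations, Theorem V.3 identifies all decisive boundary profiles in every growth class $\mathcal F_L$.

Theorem IV.3 does not cover gradient-dependent or quasilinear systems. We have also not determined how the gains deteriorate as the test patch shrinks.
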